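# The Best Possible Regularization by Small Berkson Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Rimal and Pensky (2018) showed that a small Berkson error can take the place of the kernel in density deconvolution once its scale $\sigma$ exceeds a threshold that depends on its shape. We determine how far this effect can go, over all estimators and all Berkson distributions of variance at most $\sigma^2$. The unknown density lies in a Sobolev ball and the loss is the integrated squared error. The characteristic function of the blurring error has no zeros, has modulus asymptotic to $c\,s^{-a}\exp(-ds^b)$, and has a polynomially bounded logarithmic derivative.

Let $\sigma\sim\tau\,(\ln n/2d)^{-1/b}$. If $\tau<\pi$, no Berkson distribution improves the logarithmic minimax rate. If $\tau>\pi$, the smallest minimax risk is $n^{-1+(\pi/\tau)^b+o(1)}$, and we find its exact asymptotics. For standard normal blur it is asymptotic to
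$$\frac{e^{4\gamma_E-4}}{8\pi^8}\cdot\frac{\sigma^{13}e^{\pi^2/\sigma^2}}{n},$$
where $\gamma_E$ is Euler's constant. We construct Berkson densities for which the estimator with zero bandwidth attains this value.

## 1 Introduction

Suppose that we observe i.i.d. variables
$$Y_i=X_i+\xi_i,\qquad i=1,\dots,n,$$
where the density $f_X$ is unknown and the blurring density $f_\xi$ is known. The goal is to estimate the density $f_W$ of $W=X+\eta$, where $\eta$ is a Berkson (1950) error with known distribution and $X,\xi,\eta$ are independent. We write $\eta=\sigma\zeta$ and call the distribution $G$ of $\zeta$ the *shape* of the error.

Without Berkson errors, supersmooth blur forces logarithmic rates over classes of finite smoothness (Fan (1991), Efromovich (1997)). Smoother targets allow faster rates (Lacour (2006), Butucea and Tsybakov (2008)), and a Berkson error makes the target smoother. Delaigle (2007) showed that the rate can even be parametric. Kim and Sen (2026) obtain polynomial rates and a minimax lower bound when the blur is normal and the target has a normal component. Long *et al.* (2016) studied bandwidth choice with Berkson errors and no blur.

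Rimal and Pensky (2018) let $\sigma\to0$ and bounded the risk of a kernel estimator in eight cases, defined by the decay of the two characteristic functions. In several of them they recommend bandwidth zero when $\sigma$ lies above a threshold. Their bounds concern one family of estimators and a fixed shape whose characteristic function does not vanish. This leaves open how low the threshold can be, and how much can be gained above it.

We answer both questions by minimizing the minimax risk over all shapes of variance at most one, which may depend on $n$. For supersmooth blur satisfying conditions (B1) and (B2) below, the lowest possible threshold is
$$\sigma=\pi\,(\ln n/2d)^{-1/b}.$$
Below it, a Berkson error can reduce the risk only by a constant factor. Above it, the gain is a power of $n$, and we compute the smallest risk up to a factor $1+o(1)$. To our knowledge, neither the threshold nor this optimal risk has been determined before.

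The number $\pi$ comes from an inequality of Bohman (1960) for compactly supported characteristic functions. The exact risk needs more, because a good shape need not have compact spectrum, and a spectrum that extends slightly too far costs only a bounded factor. Our main analytic result is a sharp weighted form of Bohman's inequality (Lemmas 2 and 3). It shows that Bohman's own density attains the best rate but misses the best constant by a factor of about $2.75$.

We write $f^*(s)=\int e^{isx}f(x)\,dx$, and $G^*$ for the characteristic function of $G$. The $L^2$ norm is $\|\cdot\|$. Positive constants $c,C$ may change from line to line. The relation $x_n\sim y_n$ means $x_n/y_n\to1$, and $x_n\asymp y_n$ means $c\le x_n/y_n\le C$. In asymptotic statements about risks, $n\to\infty$ and $\sigma=\sigma_n\to0$.

Section 2 describes the estimator, the assumptions and the extremal Berkson densities. Section 3 states the bounds, Section 4 discusses them, and Section 5 contains the proofs.

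## 2 Construction of the estimator and of the Berkson densities

Fix $k,B>0$. Let $\mathcal S(k,B)$ be the set of probability densities $f$ with $\int|f^*(s)|^2(1+s^2)^k\,ds\le B^2$. Let $\mathcal G$ be the set of all distributions with mean zero and variance at most one. Centering loses nothing, since a shift of $\eta$ only shifts $f_W$. Define
$$R(n,\sigma,G)=\inf_{\tilde f}\sup_{f_X\in\mathcal S(k,B)}\mathbb E\|\tilde f-f_W\|^2,\qquad R(n,\sigma)=\inf_{G\in\mathcal G}R(n,\sigma,G),$$
where $\tilde f$ ranges over all estimators. Note that $R(n,\sigma)$ is nonincreasing in $\sigma$.

We use two assumptions on the blur.

**(B1)** $f_\xi^*$ has no zeros, and $|f_\xi^*(s)|\sim c_\xi s^{-a}\exp(-ds^b)$ as $s\to+\infty$, where $c_\xi,b,d>0$ and $a\in\mathbb R$.

**(B2)** $f_\xi^*$ is continuously differentiable on $[1/2,\infty)$, and $|(f_\xi^*)'(s)|\le Cs^m|f_\xi^*(s)|$ there, for some $m\ge0$.

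Normal, Cauchy, symmetric stable and logistic errors satisfy both. Put
$$q(s)=|f_\xi^*(s)|^2,\qquad \mu=(\ln n/2d)^{-1/b},\qquad K=\max(2k+1,\,2m+2).$$

Let $\hat f_Y^*$ be the empirical characteristic function. The estimator of Rimal and Pensky (2018) is given by
$$\hat f_{W,h}^*(s)=\hat f_Y^*(s)\,\frac{G^*(\sigma s)}{f_\xi^*(s)}\,I(h|s|\le1).$$
By Plancherel's theorem, for $h>0$ and $f_X\in\mathcal S(k,B)$,
$$\mathbb E\|\hat f_{W,h}-f_W\|^2\le\frac{B^2}{2\pi}\sup_{s\ge1/h}\frac{|G^*(\sigma s)|^2}{s^{2k}}+\frac1{\pi n}\int_0^{1/h}\frac{|G^*(\sigma s)|^2}{q(s)}\,ds.\tag{2.1}$$
The choice $h=0$ is available when
$$\rho^2(\sigma,G)=\int_{-\infty}^\infty\frac{|G^*(\sigma s)|^2}{q(s)}\,ds$$
is finite. The estimator is then unbiased. Since $n\operatorname{Var}\hat f_Y^*=1-q|f_X^*|^2$,
$$\frac{\rho^2(\sigma,G)-B^2}{2\pi n}\le\mathbb E\|\hat f_{W,0}-f_W\|^2\le\frac{\rho^2(\sigma,G)}{2\pi n}.\tag{2.2}$$

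To make $\rho^2$ small, $G^*$ should vanish as early as possible. The limit is set by the following result of Bohman (1960); see also Ehm *et al.* (2004).

**Bohman's inequality.** *If a characteristic function vanishes for $|s|\ge\Omega$, its distribution has second moment at least $\pi^2/\Omega^2$. For $\Omega=1$, equality holds for the density*
$$g_0(x)=\frac{4\pi\cos^2(x/2)}{(x^2-\pi^2)^2}.$$

Let $G_0\in\mathcal G$ be the shape with density $\pi g_0(\pi x)$. We improve on it by slowly modulating the cosine.

Call an entire function $A$ an *envelope* if $A(0)=1$, $A(-t)=\overline{A(t)}$ for real $t$, and $|A(z)|\le Ce^{r|\operatorname{Im}z|}$ for some $r\ge0$. Then $A'(0)=i\kappa$ with $\kappa$ real. For large $\lambda$, the even function
$$H(x)=2\operatorname{Re}\big[e^{ix/2}A(x/\lambda)\big]$$
equals $2\cos(x/2+\kappa x/\lambda)+O(\lambda^{-2})$ on bounded sets. It therefore has a zero $v=\pi(1-2\kappa/\lambda)+O(\lambda^{-2})$. Define the symmetric probability density
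$$g_{A,\lambda}(x)=c_\lambda\,\frac{H^2(x)}{(x^2-v^2)^2},\tag{2.3}$$
where $c_\lambda$ is the normalizing constant. The envelope $A\equiv1$ gives $g_0$.

The best envelopes are approximations to
$$A_*(z)=\frac{\pi z/2}{\sinh(\pi z/2)}\,\phi(z),\qquad \phi(z)=e^{-iz/2}\prod_{j=1}^\infty\left(\frac{2j-iz}{2j+iz}\,e^{iz/j}\right)^{j+1}.\tag{2.4}$$

## 3 Estimation error

The first lemma bounds the minimax risk from below for all shapes at once.

**Lemma 1.** *Let $f_\xi^*$ have no zeros and satisfy (B2). For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for all $n\ge1$, $\sigma>0$, $U\ge2$ and $G\in\mathcal G$,*
$$R(n,\sigma,G)\ge\frac{1-\varepsilon}{\pi}\int_1^U\frac{|G^*(\sigma s)|^2}{nq(s)+C_\varepsilon U^K}\,ds.$$

The next two lemmas solve the resulting extremal problem. They use the scale on which the second moment is $\pi^2$, so that the critical frequency is $1$. For a density $g$, put
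$$V_\lambda(u)=\lambda^3g^*(1+u/\lambda),\qquad\text{and let}\qquad C_*=\frac{\pi^6e^{4\gamma_E-4}}8\approx22.15 .$$

**Lemma 2.** *Let $\lambda\to\infty$ along a sequence, and let $g=g_\lambda$ be probability densities with*
$$\int x^2g\le\pi^2+o(\lambda^{-1}),\qquad\int_{3/2}^\infty|g^*|^2=o(\lambda^{-11}),\qquad\int_{-\sqrt\lambda}^\infty|V_\lambda(u)|^2\min(e^{2u},1)\,du=O(1).\tag{3.1}$$
*Then*
$$\lim_{M\to\infty}\liminf_{\lambda\to\infty}\int_{-M}^M|V_\lambda(u)|^2e^{2u}\,du\ge C_*.$$

**Lemma 3.** *Let $A$ be an envelope, let $g=g_{A,\lambda}$, and put*
$$\mathcal M(A)=-4\pi^2\kappa+2\pi\int\frac{|A(t)|^2-1}{t^2}\,dt,\qquad\mathcal E(A)=2\pi^3\int\frac{|A(t-i)|^4}{(1+t^2)^4}\,dt.$$

*(i) As $\lambda\to\infty$, $\int x^2g=\pi^2+\mathcal M(A)/\lambda+o(1/\lambda)$.*

*(ii) $V_\lambda$ converges pointwise to a function $V$ with $\int|V(u)|^2e^{2u}du=\mathcal E(A)$. For large $\lambda$, $V_\lambda(u)=0$ when $u>2r$, and $|V_\lambda(u)|\le C_ye^{-yu}$ when $u\ge-\lambda/2$, for every $y>0$.*

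*(iii) For every $\varepsilon>0$, the envelope can be chosen so that $\mathcal M(A)<0$ and $\mathcal E(A)<C_*+\varepsilon$.*

We can now state the main results. Put
$$\Lambda(\tau,G)=\sup_{x\ge1}x^{-k}|G^*(\tau x)|,\qquad\Lambda(\tau)=\inf_{G\in\mathcal G}\Lambda(\tau,G).$$

**Theorem 1.** *Let (B1) and (B2) hold, and let $\sigma/\mu\to\tau\in[0,\infty)$. Then, uniformly in $G\in\mathcal G$,*
$$R(n,\sigma,G)=\frac{B^2}{2\pi}\,\mu^{2k}\,\big[\Lambda^2(\tau,G)+o(1)\big].\tag{3.2}$$
*Moreover, $\Lambda(\tau)>0$ if and only if $\tau<\pi$. Hence, for $\tau<\pi$,*
$$R(n,\sigma)\sim\frac{B^2}{2\pi}\,\Lambda^2(\tau)\,\mu^{2k}.$$
*If $\tau\le\pi/2$ and $(2\tau/\pi)^k\le\cos\tau$, then $\Lambda(\tau)=\cos\tau$.*

For the region above the threshold, define
$$T=\pi/\sigma,\qquad\lambda=db\,T^b,\qquad\Delta(n,\sigma)=\frac{T}{\pi n\,\lambda^7q(T)}.$$

**Theorem 2.** *Let (B1) and (B2) hold. Suppose that $\sigma\to0$ and*
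$$n\,q(T)\,T^{-(1+b)K-4b}\to\infty.\tag{3.3}$$
*Then*
$$R(n,\sigma)\sim C_*\,\Delta(n,\sigma),\qquad R(n,\sigma,G_0)\sim\frac{5\pi^4}8\,\Delta(n,\sigma).$$
*The first value is attained by $\hat f_{W,0}$ for shapes with densities $\pi g_{A,\lambda}(\pi x)$, where $A$ depends only on $\sigma$ and $f_\xi$.*

Since $2dT^b=(\pi\mu/\sigma)^b\ln n$, condition (3.3) holds whenever $\liminf\sigma/\mu>\pi$. It already holds for $\sigma\ge\pi\mu(1+C\ln\ln n/\ln n)$ with $C$ large enough. For standard normal blur, $\lambda=T^2$ and $q(T)=e^{-T^2}$, which gives the formula in the abstract.

**Corollary 1.** *Let (B1) and (B2) hold, and let $\sigma/\mu\to\tau\in(0,\infty)$.*

*(i) $\ln R(n,\sigma)/\ln n\to-\max\{0,\,1-(\pi/\tau)^b\}$.*

*(ii) If $\tau<\pi$, then $\inf_{G\in\mathcal G}\rho^2(\sigma,G)/n\to\infty$. Thus, for any sequence of shapes for which $\hat f_{W,0}$ is defined, its risk tends to infinity.*

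*(iii) If $G\in\mathcal G$ is fixed and $G^*$ does not have compact support, then $R(n,\sigma,G)\asymp\mu^{2k}$ and $\rho^2(\sigma,G)/n\to\infty$, whatever the value of $\tau$.*

For ordinary smooth blur, Lemma 1 shows that no shape improves on the rates in Cases I and IV of Rimal and Pensky (2018).

**Proposition 1.** *Let $|f_\xi^*(s)|\asymp(1+|s|)^{-a}$ with $a>0$, let (B2) hold with $m=0$, and let $k\ge1/2$. Put $h_n=n^{-1/(2k+2a+1)}$. Then*
$$R(n,\sigma)\asymp n^{-1}\max(\sigma,h_n)^{-(2a+1)}.$$

| Blur | Condition | $R(n,\sigma)$ | Bandwidth |
|---|---|---|---|
| supersmooth | $\sigma/\mu\to\tau<\pi$ | $\sim(2\pi)^{-1}B^2\Lambda^2(\tau)\mu^{2k}$ | $\sim\mu$ |
| supersmooth | $\sigma/\mu\to\pi$ | $n^{-o(1)}$ | not determined |
| supersmooth | $\liminf\sigma/\mu>\pi$ | $\sim C_*\Delta(n,\sigma)$ | $0$ |
| ordinary smooth | $\sigma<h_n$ | $\asymp h_n^{2k}$ | $h_n$ |
| ordinary smooth | $\sigma\ge h_n$ | $\asymp n^{-1}\sigma^{-(2a+1)}$ | $0$ |

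*Table 1. The smallest minimax risk over all shapes as $\sigma\to0$. The first three rows assume (B1) and (B2). The last two assume the conditions of Proposition 1.*

## 4 Discussion

For supersmooth blur, Table 2 of Rimal and Pensky (2018) places the threshold at a value $\mu_1\sim\mu$. In their Case V it recommends $h=0$ for all $\sigma>\mu_1$. Their assumptions require $G^*$ to have no zeros. For such a shape with finite variance, Corollary 1(iii) shows that $h=0$ is inconsistent whenever $\sigma/\mu$ has a finite positive limit. The risk expression in their table also diverges there. A threshold of order $\mu$ for zero bandwidth can nevertheless be achieved. Among fixed shapes this requires a compactly supported $G^*$, and the best constant is $\pi$.

The shape therefore matters a great deal. Take standard normal blur and $\sigma=2\pi/\sqrt{\ln n}$. A normal Berkson error leaves the minimax rate at $(\ln n)^{-k}$, though with a very small constant. The shape $G_0$ has the same variance and gives $n^{-3/4}(\ln n)^{-13/2}$. By Theorem 2, no other shape or estimator can asymptotically improve on $G_0$ by more than the factor $5e^{4-4\gamma_E}/\pi^2\approx2.749$, and this factor is attained.

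The power $\lambda^{-7}$ has a simple explanation. The function $g_0^*$ vanishes to third order at the edge of its support, and the weight $1/q$ confines the variance to a layer of relative width $1/\lambda$ at that edge. The envelope $A_*$ lowers the frequency of the cosine near the origin. This adds $2\pi^2/\lambda$ to the second moment, and the envelope recovers that amount by damping the tails.

Theorem 2 also applies to ordinary deconvolution. The estimator $\hat f_{W,0}$ is a deconvolution kernel estimator of $f_X$ with a nonnegative kernel. The theorem gives the smallest integrated variance of such an estimator when the second moment of the kernel is at most $\sigma^2$. It thus solves, asymptotically, the supersmooth analogue of the problem of Epanechnikov (1969).

Two questions remain. We have not found the exact order of $R(n,\sigma)$ when $\sigma/\mu\to\pi$ and (3.3) fails. Below the threshold, we have a closed form for $\Lambda(\tau)$ only when $\tau$ is small.

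## 5 Proofs

### 5.1 Proofs of the statements in the paper

Several devices below are borrowed. The proof of (3.2) is the usual two-point argument for problems dominated by bias, as in Butucea and Tsybakov (2008), made uniform in $G$. Lemma 2 follows the idea of proving Bohman-type inequalities by positive quadrature formulas (see Gorbachev and Ivanov (2017)), with a smoothed measure of the kind introduced by Clark (1972). Dividing out two zeros, as in (2.3), is standard in the theory of de Branges (1968). Lemmas 4 and 5 are in Section 5.2.

**Proof of Lemma 1.** We use the van Trees inequality (Gill and Levit (1995)) in the following form. Let a regular family with parameter $\vartheta\in[-\ell,\ell]$ have Fisher information at most $I$ per observation. Under the prior density $\ell^{-1}\cos^2(\pi\vartheta/2\ell)$, every estimator of $\vartheta$ has mean squared error at least $(nI+\pi^2/\ell^2)^{-1}$.

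Take $p$, $p_L$ and $\psi_\omega$ from Lemma 5. We choose a small $\delta$, then a large $L_0$, then a small $\ell_0$, all independent of $n,\sigma,U,G$. Put $L=L_0U^m$ and $\ell=\ell_0U^{-K/2}$. Let $\omega_j=1+j\delta/L$ run through the points of this form in $[1,U]$. There are at most $UL/\delta$ of them. Define
$$f_\theta=p_L+\sum_j\operatorname{Re}(\theta_j\psi_{\omega_j}),$$
where the real and imaginary parts of the $\theta_j$ are independent and have the prior above.

Since $K\ge2m+2$, we have $\sum|\theta_j|\le2\ell_0L_0/\delta\le\delta$ for small $\ell_0$. Thus $f_\theta\ge(1-\delta)p_L$. For $s\ge0$,
$$f_\theta^*(s)=p^*(Ls)+\tfrac12\sum_j\theta_j\,p^*(L(s-\omega_j)).\tag{5.1}$$
In particular $f_\theta^*(0)=1$. The sum has at most $3/\delta$ nonzero terms and vanishes for $s>U+1$. Hence
$$\int|f_\theta^*|^2(1+s^2)^k\,ds\le C/L_0+C\ell^2\delta^{-2}U^{2k+1}\le B^2$$
for suitable $L_0$ and $\ell_0$, because $K\ge2k+1$. So $f_\theta\in\mathcal S(k,B)$.

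Write $\psi_\omega*f_\xi=f_\xi^*(\omega)(\psi_\omega+e_\omega)$ for $\omega\in[1,U]$. Apply Lemma 5(ii) with $D(u)=f_\xi^*(\omega+u/L)/f_\xi^*(\omega)-1$. By (B2), this gives $\int|e_\omega|^2/p_L\le CL_0^{-2}$. For $|z|=1$ we have $\int[\operatorname{Re}(z\psi_\omega)]^2/p_L=1/2$, since $p^*(2L\omega)=0$. By Lemma 5(i), $f_\theta*f_\xi\ge(1-\delta)^2p_L$. The Fisher information for $\operatorname{Re}\theta_j$ or $\operatorname{Im}\theta_j$ is therefore at most
$$I_j=\tfrac12(1-\delta)^{-2}(1+C/L_0)\,q(\omega_j).$$

Fix $s\in[1,U]$ and choose $j$ with $|s-\omega_j|\le\delta/L$. By (B2), $q(\omega_j)\le(1+C/L_0)q(s)$. By (5.1), $\operatorname{Re}f_\theta^*(s)$ is affine in $\operatorname{Re}\theta_j$ with slope at least $p^*(\delta)/2$, and the same holds for the imaginary parts. Apply the van Trees inequality to each part, conditionally on all other coordinates. For small $\delta$ and large $L_0$,
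$$\mathbb E\big|f_\theta^*(s)-\mathbb E[f_\theta^*(s)\mid Y_1,\dots,Y_n]\big|^2\ge\frac{p^*(\delta)^2}{2nI_j+2\pi^2/\ell^2}\ge\frac{1-\varepsilon}{nq(s)+C_\varepsilon U^K}.$$

The Bayes estimator of $f_W$ is the posterior mean. Its Bayes risk is the integral over $\mathbb R$ of the left side, which is even in $s$, against $|G^*(\sigma s)|^2/(2\pi)$. The lemma follows. ∎

**Proof of Lemma 2.** Let $Q$ be analytic and $O(|z|^{-2})$ in a strip $0\le\operatorname{Im}z\le y$, and put $\check Q(s)=Q^*(-s)/(2\pi)$. Plancherel's theorem and a shift of contour give
$$\int Qg=\int\check Q\,g^*,\qquad2\pi\int|\check Q(s)|^2e^{-2sy}\,ds=\|Q(\cdot+iy)\|^2.\tag{5.2}$$
Note also that $\|g\|=O(1)$, by (3.1) and $|g^*|\le1$.

Fix $\varepsilon\in(0,1/5)$. Constants in this proof may depend on it. Define
$$\Psi(z)=\frac{\phi^2(z)}{(1-i\varepsilon z)^4},\qquad\Theta(z)=-(1-\lambda^{-2})\,e^{iz}\,\Psi(z/\lambda),\qquad\nu=\pi\Big(1+\frac{1-5\varepsilon}\lambda\Big).$$
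By Lemma 4, for $0\le y\le\lambda$,
$$|\Theta(x+iy)|\le(1-\lambda^{-2})\,e^{-y(1-C/\lambda)}\,(1+\varepsilon^2x^2/\lambda^2)^{-2}.\tag{5.3}$$
So $|1-\Theta|\ge\lambda^{-2}$ in this strip when $\lambda$ is large. On the real line put
$$P=\frac{1-|\Theta|^2}{|1-\Theta|^2}=1+2\operatorname{Re}\Theta+2\operatorname{Re}\frac{\Theta^2}{1-\Theta}\ \ge0.\tag{5.4}$$
We integrate this identity against $(x^2-\nu^2)g(x)$.

*Step 1: the left side is almost nonnegative.* For $|x|\le\nu$, Lemma 4 gives
$$\Theta(x)=-\exp\{ix(1-(1-4\varepsilon)/\lambda)\}+O(\lambda^{-2}).$$
Also $\nu(1-(1-4\varepsilon)/\lambda)\le\pi-\pi\varepsilon/\lambda$. Hence, on this interval, $1-|\Theta|^2=O(\lambda^{-2})$ and $|1-\Theta(x)|\ge c(\lambda^{-1}+\nu-|x|)$. It follows that
$$(\nu^2-x^2)P(x)\le\frac{C\lambda^{-2}}{\lambda^{-1}+\nu-|x|},\qquad|x|\le\nu.$$
The right side has norm $O(\lambda^{-3/2})$ in $L^2(-\nu,\nu)$. Outside this interval $(x^2-\nu^2)Pg\ge0$. By the Cauchy–Schwarz inequality,
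$$\int(x^2-\nu^2)Pg\ge-C\lambda^{-3/2}.\tag{5.5}$$

*Step 2: the last term is negligible.* Let $Q(z)=(z^2-\nu^2)\Theta^2(z)/(1-\Theta(z))$. By (5.3),
$$|Q(x+iy)|\le C\lambda^4e^{-2y}(1+x^2/\lambda^2)^{-1},\qquad0\le y\le\lambda.$$
Using (5.2) with $y=0$ and with $y=\lambda$, we get
$$\|\check Q\|^2\le C\lambda^9,\qquad\int_{-\infty}^{3/2}|\check Q|^2\le e^{3\lambda}\cdot C\lambda^9e^{-4\lambda}.$$
Split $\int\check Qg^*$ at $3/2$ and use (3.1). This gives
$$\int Qg=O(\lambda^{9/2}e^{-\lambda/2})+\lambda^{9/2}\,o(\lambda^{-11/2})=o(1/\lambda).\tag{5.6}$$

*Step 3: the middle term.* By (3.1),
$$\int(x^2-\nu^2)g\le-2\pi^2(1-5\varepsilon)/\lambda+o(1/\lambda).$$
Together with (5.4)–(5.6), this yields
$$\lambda\,\Big|\int(x^2-\nu^2)\,e^{ix}\,\Psi(x/\lambda)\,g(x)\,dx\Big|\ge\pi^2(1-5\varepsilon)-o(1).$$
Put $\Psi_2(z)=z^2\Psi(z)$ and $D_\lambda=\check\Psi_2-\nu^2\lambda^{-2}\check\Psi$. By (5.2) and a change of variables, the last inequality reads
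$$\Big|\int D_\lambda(u)V_\lambda(u)\,du\Big|\ge\pi^2(1-5\varepsilon)-o(1).\tag{5.7}$$

By (5.2), both $\check\Psi$ and $\check\Psi_2$ are square integrable with weight $1+e^{-2u}$. Moreover, $|\Psi(t+i)|\le|\phi(t+i)|^2$, so Lemma 4 gives
$$\int|\check\Psi_2|^2e^{-2u}du\le\frac1{2\pi}\int(1+t^2)^2|\phi(t+i)|^4dt=\frac{4e^{4-4\gamma_E}}{2\pi}\int\frac{dt}{\cosh^2(\pi t/2)}=\frac{\pi^4}{C_*}.$$
Here the last integral equals $4/\pi$.

Split the integral in (5.7) into three parts.

- On $u<-\sqrt\lambda$, use $|V_\lambda|\le\lambda^3$. This part is $O(\lambda^3e^{-\sqrt\lambda})$.
- On $u\ge-\sqrt\lambda$ with $|u|>M$, use the Cauchy–Schwarz inequality and the last condition in (3.1). This part tends to zero as $M\to\infty$, uniformly in large $\lambda$.
- The part $|u|\le M$ has modulus at most $(\pi^4/C_*+o(1))^{1/2}\big(\int_{-M}^M|V_\lambda|^2e^{2u}du\big)^{1/2}$.

The limit in the lemma is therefore at least $(1-5\varepsilon)^2C_*$. Let $\varepsilon\to0$. ∎

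**Proof of Lemma 3.** Put $F(z)=e^{iz/2}A(z/\lambda)$ and $\alpha(z)=A(z)A(-z)$. Then $\alpha=|A|^2$ on $\mathbb R$, and
$$H(z)=F(z)+F(-z),\qquad H^2(z)=F^2(z)+F^2(-z)+2\alpha(z/\lambda).\tag{5.8}$$
By Cauchy's estimates, each derivative of $A$ is bounded on $\mathbb R$. So $H$ and $H'$ are bounded uniformly in $\lambda$, and $|H(x)/(x^2-v^2)|\le C/(1+x^2)$. Dominated convergence and the formula for $g_0$ give $c_\lambda\to\pi$.

(i) We have $\int(x^2-v^2)g=c_\lambda\int H^2/(x^2-v^2)$. We integrate the three terms of (5.8) as principal values. For $\lambda\ge2r$, the function $F^2$ is bounded in the upper half-plane. Since $F(v)=-F(-v)$,
$$\mathrm{p.v.}\!\int\frac{F^2(x)}{x^2-v^2}\,dx=\pi i\,\frac{F^2(v)-F^2(-v)}{2v}=0.$$
The same holds for $F^2(-x)$. Also $\mathrm{p.v.}\int dx/(x^2-v^2)=0$. Therefore
$$\int x^2g=v^2+\frac{2c_\lambda}\lambda\int\frac{\alpha(t)-\alpha(v/\lambda)}{t^2-v^2/\lambda^2}\,dt.$$
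The function $\alpha$ is even and bounded, and $|\alpha'(t)|\le C|t|$. So the integrand is bounded by $C/(1+t^2)$. Dominated convergence and $v^2=\pi^2-4\pi^2\kappa/\lambda+O(\lambda^{-2})$ prove (i).

(ii) Let $s=1+u/\lambda\ge1/2$ and $\lambda\ge4r$. The density $g$ is even and entire, so in $g^*(s)=\int g(z)e^{-isz}dz$ we may move the contour to $\operatorname{Im}z=-y\lambda$. After multiplication by $e^{-isz}$, the last two terms of $H^2$ in (5.8) are bounded in the lower half-plane. Closing the contour downwards shows that they contribute nothing. Hence
$$V_\lambda(u)=c_\lambda\int_{\operatorname{Im}z=-y}\frac{A^2(z)\,e^{-iuz}}{(z^2-v^2/\lambda^2)^2}\,dz.$$
This gives the bound $C_ye^{-yu}$. For $u>2r$, closing the contour downwards gives zero. With $y=1$ we obtain the limit
$$V(u)=\pi e^{-u}\int\frac{A^2(t-i)}{(t-i)^4}\,e^{-iut}\,dt,$$
and Plancherel's theorem gives $\int|V|^2e^{2u}du=\mathcal E(A)$.

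(iii) By Lemma 4, $A_*$ is analytic and bounded on $|\operatorname{Im}z|\le1$ and integrable on $\mathbb R$. It satisfies $A_*(0)=1$, $A_*'(0)=-i/2$ and $A_*(-t)=\overline{A_*(t)}$. Since $|\phi|=1$ on $\mathbb R$,
$$\int\frac{|A_*(t)|^2-1}{t^2}\,dt=\Big[\frac1t-\frac\pi2\coth\frac{\pi t}2\Big]_{-\infty}^{\infty}=-\pi.$$
So $\mathcal M(A_*)=2\pi^2-2\pi^2=0$. By Lemma 4 and $|\sinh(\pi(t-i)/2)|=\cosh(\pi t/2)$,
$$\frac{|A_*(t-i)|^4}{(1+t^2)^4}=\frac{\pi^4e^{4\gamma_E-4}}{64\cosh^2(\pi t/2)}.$$
So $\mathcal E(A_*)=C_*$.

It remains to replace $A_*$ by an envelope. For large $r$ put
$$A_r(z)=\frac{\int A_*(z-x/r)\,g_0(x)\,dx}{\int A_*(-x/r)\,g_0(x)\,dx},\qquad|\operatorname{Im}z|\le1.$$
The denominator is real and tends to one. On $\mathbb R$, the function $A_r$ has a bounded Fourier transform supported in $[-r,r]$, so it extends to an envelope.

As $r\to\infty$, $A_r\to A_*$ pointwise and boundedly in the closed strip. By Cauchy's formula, $A_r'(0)\to A_*'(0)$, and the first two derivatives of $A_r$ are uniformly bounded on $\mathbb R$. Since $|A_r|^2$ is even, $\big||A_r(t)|^2-1\big|\le C\min(t^2,1)$. Hence $\mathcal M(A_r)\to0$ and $\mathcal E(A_r)\to C_*$.

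Finally, the envelope $A(z)=e^{i\delta z}A_r(z)$ has $\mathcal M(A)=\mathcal M(A_r)-4\pi^2\delta$ and $\mathcal E(A)=e^{4\delta}\mathcal E(A_r)$. Take $\delta>0$ small and then $r$ large. ∎

**Proof of Theorem 1.** For $G\in\mathcal G$, the function $G^*$ is bounded by one and has Lipschitz constant one. Since $x^{-k}\to0$, it follows that
$$\sup_{x\ge x_0}x^{-k}|G^*(\tau'x)|\to\Lambda(\tau,G)\quad\text{as }(x_0,\tau')\to(1,\tau),\ \text{uniformly in }G.\tag{5.9}$$

Fix a small $\varepsilon>0$. For the upper bound take $h=\mu/(1-\varepsilon)$ in (2.1). The variance term is at most $n^{-1+(1-\varepsilon)^b+o(1)}=o(\mu^{2k})$. Apply (5.9) to the bias term and let $\varepsilon\to0$.

For the lower bound, fix $L\ge2$ so large that $p_L*f_\xi\ge p_L/2$ and $\int|p^*(Ls)|^2(1+s^2)^kds\le\varepsilon B^2$. For $x\ge1+\varepsilon$, put $\omega=x/\mu$ and
$$f_\pm=p_L\pm\theta\operatorname{Re}\psi_\omega,\qquad\text{where }\theta>0,\quad\frac{\theta^2\|p^*\|^2}{2L}=(1-2\varepsilon)B^2\omega^{-2k}.$$
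For large $n$ and all such $x$, we have $\theta\le1/2$ and $f_\pm\in\mathcal S(k,B)$.

Apply Lemma 5(ii) with $D(u)=f_\xi^*(\omega+u/L)$. The $\chi^2$ divergence between $f_+*f_\xi$ and $f_-*f_\xi$ is then at most
$$C\int\frac{|\psi_\omega*f_\xi|^2}{p_L}\le C\omega^{2m}\sup_{|s-\omega|\le1}q(s)=o(1/n),$$
uniformly in $x$. So the total variation distance $\delta_n$ between the two laws of the sample tends to zero.

Let $f_{W,\pm}$ be the two targets. For any $\tilde f$,
$$\|\tilde f-f_{W,+}\|^2+\|\tilde f-f_{W,-}\|^2\ge\tfrac12\|f_{W,+}-f_{W,-}\|^2.$$
Integrating against the smaller of the two sample densities gives
$$R(n,\sigma,G)\ge\frac{1-\delta_n}4\|f_{W,+}-f_{W,-}\|^2\ge(1-\delta_n)(1-2\varepsilon)\,\frac{B^2}{2\pi}\,\omega^{-2k}\big(|G^*(\sigma\omega)|^2-2\sigma\big).$$
Take the supremum over $x$, use (5.9), and let $\varepsilon\to0$. This proves (3.2).

The set $\mathcal G$ is weakly compact and $\Lambda(\tau,\cdot)$ is lower semicontinuous, so its infimum is attained. If $\Lambda(\tau)=0$, then $\tau>0$ and some $G^*$ vanishes for $|s|\ge\tau$. Bohman's inequality then gives $\tau\ge\pi$. Conversely, $\Lambda(\tau,G_0)=0$ for $\tau\ge\pi$.

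Clearly $\Lambda(0)=1$. For $0<\tau\le\pi/2$, the function $\cos x+x^2\sin\tau/(2\tau)$ has derivative $x(\sin\tau/\tau-\sin x/x)$, so it is smallest at $x=\pm\tau$. Setting $x=\tau\zeta$ and taking expectations gives $\operatorname{Re}G^*(\tau)\ge\cos\tau$ for all $G\in\mathcal G$. For the uniform distribution on $\{-1,1\}$ we have $G^*(s)=\cos s$, and hence $\Lambda(\tau,G)\le\max\{\cos\tau,(2\tau/\pi)^k\}$. This proves the last assertion. ∎

**Proof of Theorem 2.** Put $w(s)=q(T)/q(Ts)$. A change of variables gives
$$\frac{\rho^2(\sigma,G)}{2\pi n}=\Delta(n,\sigma)\,\lambda^7\int_0^\infty|G^*(\pi s)|^2w(s)\,ds.\tag{5.10}$$
By (B1), $w(s)\le Ce^{-c\lambda}$ for $0\le s\le1/2$, and uniformly in $s\ge1/2$,
$$\ln w(s)=2a\ln s+(2\lambda/b)(s^b-1)+o(1).$$
For small $\sigma$, this has the following consequences.

(a) $w(1+u/\lambda)\to e^{2u}$ locally uniformly, and $w(1+u/\lambda)\asymp e^{2u}$ for $|u|\le\sqrt\lambda$.

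(b) $w(s)\le Ce^{-c\lambda(1-s)}$ for $0\le s\le1$.

(c) $w(s)\ge c$ for $s\ge1$, and $w(s)\ge e^{c\lambda}$ for $s\ge3/2$.

*Upper bound.* Let $A$ be an envelope, and let $G$ have density $\pi g_{A,\lambda}(\pi x)$, so that $G^*(\pi s)=g_{A,\lambda}^*(s)$. By (b),
$$\lambda^7\int_0^\infty|g_{A,\lambda}^*|^2w=o(1)+\int_{-\lambda/2}^{2r}|V_\lambda(u)|^2\,w(1+u/\lambda)\,du\to\mathcal E(A).\tag{5.11}$$
The limit follows by dominated convergence from (a), (b) and Lemma 3(ii) with $y$ small.

For the envelope of Lemma 3(iii), part (i) of that lemma shows that $G\in\mathcal G$ when $\sigma$ is small. By (2.2) and (5.10), the risk of $\hat f_{W,0}$ is then at most $(C_*+\varepsilon)\Delta(n,\sigma)$ for small $\sigma$ and all $n$. Letting $\varepsilon$ decrease sufficiently slowly with $\sigma$ gives the required shapes.

*Lower bound.* Choose $G=G_n\in\mathcal G$ with $R(n,\sigma,G)\le R(n,\sigma)+o(\Delta(n,\sigma))$. Apply Lemma 1 with $U=\lambda T$, and put
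$$N=\frac{nq(T)}{C_\varepsilon U^K},\qquad\tilde w=\Big(\frac1w+\frac1N\Big)^{-1}\ge\tfrac12\min(w,N).$$
Condition (3.3) says that $N/\lambda^4\to\infty$.

Let $g$ be the density with $g^*(s)=G^*(\pi s)\,g_0^*(s/\lambda)$. Its second moment is at most $\pi^2(1+\lambda^{-2})$. Also $|g^*(s)|\le|G^*(\pi s)|$, and $g^*(s)=0$ for $s\ge\lambda$. Lemma 1 gives
$$\frac{R(n,\sigma,G)}{\Delta(n,\sigma)}\ge(1-\varepsilon)\,\lambda^7\int_{1/2}^\infty|g^*|^2\tilde w=(1-\varepsilon)\int_{-\lambda/2}^\infty|V_\lambda(u)|^2\,\tilde w(1+u/\lambda)\,du.\tag{5.12}$$

The left side is bounded, by the upper bound already proved. By (c),
$$\int_{3/2}^\infty|g^*|^2\le\frac{C\lambda^{-7}}{\min(e^{c\lambda},N)}=o(\lambda^{-11}).$$
By (a) and (c), $\tilde w(1+u/\lambda)\ge c\min(e^{2u},1)$ for $u\ge-\sqrt\lambda$. So all the conditions in (3.1) hold. Since $\tilde w(1+u/\lambda)\to e^{2u}$ locally uniformly, Lemma 2 and (5.12) give
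$$\liminf\frac{R(n,\sigma)}{\Delta(n,\sigma)}\ge(1-\varepsilon)C_*.$$
Let $\varepsilon\to0$.

*The shape $G_0$.* Here $A\equiv1$ and $\mathcal E(1)=2\pi^3\int(1+t^2)^{-4}dt=5\pi^4/8$. The upper bound follows from (2.2), (5.10) and (5.11). For the lower bound apply Lemma 1 with $U=T$. By (b) and (3.3), $T^K=o(nq(s))$ uniformly in $0\le s\le T$. The interval $[0,1]$ contributes negligibly to $\rho^2$. So the bound of Lemma 1 is $(1-\varepsilon+o(1))\rho^2(\sigma,G_0)/(2\pi n)$. ∎

**Proof of Corollary 1.** For $\tau\ne\pi$, part (i) follows from the two theorems and $q(T)=n^{-(\pi/\tau)^b+o(1)}$. The case $\tau=\pi$ follows by monotonicity in $\sigma$.

In (ii) take $\tau'\in(\tau,\pi)$, and in (iii) take any $\tau'>\tau$. In both cases $\Lambda(\tau',G)\ge c>0$ for the shapes concerned. By the Lipschitz property, $|G^*|\ge c/2$ on an interval of length $c/2$ inside $[\tau',\infty)$. Hence $\rho^2(\sigma,G)\ge n^{(\tau'/\tau)^b+o(1)}$. The statements about the risks follow from (2.2) and (3.2). ∎

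**Proof of Proposition 1.** For the upper bound, use (2.1) with $h=h_n$ if $\sigma<h_n$, and (2.2) with $G_0$ otherwise.

For the lower bound, apply Lemma 1 with $U=1/\max(\sigma,h_n)$. Here $K=2k+1$, so $U^K\le nU^{-2a}$. For $s\le U$ we have $|G^*(\sigma s)|\ge1-\sigma^2s^2/2\ge1/2$. Integrating over $[U/2,U]$ gives $R(n,\sigma)\ge cU^{2a+1}/n$. ∎

### 5.2 Supplementary statements and their proofs

**Lemma 4.** *The function $\phi$ in (2.4) is analytic and has no zeros in $|\operatorname{Im}z|<2$, and $\phi(z)=1-iz/2+O(z^2)$ at the origin. For real $t$ and $0\le y\le1$,*
$$\phi(-t)=\overline{\phi(t)},\qquad|\phi(t-iy)|\,|\phi(t+iy)|=1,$$
$$\frac{c}{(1+t^2)\cosh(\pi t/2)}\le|\phi(t+iy)|^2\le e^{Cy},\qquad|\phi(t+i)|^2=\frac{2e^{2-2\gamma_E}}{(1+t^2)\cosh(\pi t/2)}.$$

**Proof.** For $|z|\le j$, the logarithm of the $j$th bracket in (2.4) is $O(|z|^3/j^3)$. This gives locally uniform convergence, the absence of zeros and the expansion at the origin. Each factor satisfies the identities $\phi(z)\phi(-z)=1$ and $\phi(-\bar z)=\overline{\phi(z)}$, which imply the two symmetry relations.

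On $[0,1]$, the function $\phi(iy)$ is positive and smooth, and it equals one at zero. Hence $c\le\phi^2(iy)\le e^{Cy}$. Further,
$$\frac{|\phi(t+iy)|^2}{\phi^2(iy)}=\prod_{j\ge1}\left(\frac{1+t^2/(2j+y)^2}{1+t^2/(2j-y)^2}\right)^{j+1}.$$
This product equals one at $y=0$ and is nonincreasing in $y$. At $y=1$ it telescopes to
$$\frac1{1+t^2}\prod_{j\ge1}\Big(1+\frac{t^2}{(2j-1)^2}\Big)^{-1}=\frac1{(1+t^2)\cosh(\pi t/2)}.$$
Finally, Stirling's formula gives $((2J-1)!!)^2\sim2(2J/e)^{2J}$, so
$$\phi^2(i)=e\lim_{J\to\infty}\frac{(2J+1)^{2J+2}}{((2J-1)!!)^2}\exp\Big(-2J-2\sum_{j\le J}\frac1j\Big)=2e^{2-2\gamma_E}.$$
∎

**Lemma 5.** *Let*
$$p(x)=\frac{\cosh1-\cos x}{\pi\sinh1\,(1+x^2)},\qquad p_L(x)=L^{-1}p(x/L),\qquad\psi_\omega(x)=p_L(x)e^{-i\omega x}.$$
*Then $p$ is a density, $p^*(s)=\sinh(1-|s|)/\sinh1$ for $|s|\le1$, and $p^*(s)=0$ otherwise. Moreover:*

*(i) $p_L*f_\xi\ge(1-o(1))\,p_L$ uniformly on $\mathbb R$ as $L\to\infty$.*

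*(ii) If $f^*(\omega+u/L)=p^*(u)D(u)$ with $D\in C^1[-1,1]$, then*
$$\int|f|^2/p_L\le C\max_{[-1,1]}\big(|D|^2+|D'|^2\big),$$
*where $C$ is an absolute constant.*

**Proof.** The formula for $p^*$ follows from the Cauchy characteristic function $e^{-|s|}$.

The function $\ln p$ is Lipschitz. Hence $p_L*f_\xi\ge\mathbb P(|\xi|\le\sqrt L)\,e^{-C/\sqrt L}\,p_L$, which proves (i).

In (ii), write $f(x)=L^{-1}e^{-i\omega x}f_1(x/L)$, where $f_1^*=p^*D$ is Lipschitz and has compact support. Since $p(x)\ge c/(1+x^2)$,
$$\int\frac{|f|^2}{p_L}=\int\frac{|f_1|^2}{p}\le C\int(1+x^2)|f_1|^2\le C\big(\|p^*D\|^2+\|(p^*D)'\|^2\big).$$
This proves (ii). ∎
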